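# Prescriptive PCA from Few Observations: A Sharp Threshold at √2

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescriptive PCA selects a rank-$k$ representation of an $n$-dimensional random vector by minimizing a distributionally robust bound on the error it causes in a two-stage stochastic program. The method takes a covariance matrix as input, and in applications this matrix is estimated from few observations. We ask how many observations are needed to come within a factor $\rho$ of the optimum for the true covariance. The answer changes abruptly at $\rho=\sqrt2$. For every recourse problem and every sub-Gaussian distribution, $O(k/\varepsilon^4)$ observations give the factor $\sqrt2+\varepsilon$, whatever the dimension and the spectrum. For every $k\ge2$, any factor below $\sqrt2$ requires $\Omega(n/\log n)$ observations in the worst case, even for Gaussian data. The barrier disappears if extra components are allowed: the same small sample gives the factor $1+\varepsilon$ with $O(k/\varepsilon^2)$ components. These results also hold for the exact worst-case error in place of its semidefinite bound.

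## 1 Introduction

Planning models for inventory or fleet positioning often have many uncertain parameters and a short history from which to learn them. A common remedy is to describe the uncertainty by a few factors before solving the stochastic program. He and Mak [1] pointed out that the factors carrying the most variance need not be the ones that matter for the recourse cost. Their prescriptive PCA (PPCA) instead minimizes a semidefinite bound on the worst-case recourse cost of the discarded part of the data.

In this paper, we study how much data this task requires. PPCA uses the data only through a covariance matrix, but that matrix may be poorly known. The taxi study in [1], for example, has 46 training observations of a 59-dimensional demand vector. Standard covariance estimates justify substituting the sample covariance once the sample is larger than the dimension. For a smaller sample, the empirical problem does not even specify how to represent an observation outside the span of the training data.

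We obtain three results. First, a sample proportional to the rank $k$ suffices to come within any fixed factor larger than $\sqrt2$ of the optimum. The method screens a small set of features using the recourse problem, regresses the data on them, and applies PPCA to the fitted values. Second, $\sqrt2$ is the best possible constant: below it, the necessary sample size is nearly linear in the dimension. Third, the threshold is unchanged when the semidefinite bound is replaced by the worst-case error itself.

### 1.1 Related Literature

Three lines of work are relevant.

*Dimensionality Reduction for Optimization.* Our objective is that of [1], which rests on a moment bound of Natarajan and Teo [2] and comes without a finite-sample analysis. Directed PCA [3] and the method of [4] also adapt a subspace to a downstream problem. Recent statistical guarantees concern decision-sufficient representations for linear optimization [5], denoising under a low-rank-plus-noise model with at least as many observations as dimensions [6], and PCA that is robust across several source covariances [7]. None treats the PPCA objective. To our knowledge, the best guarantee previously available for it is the $O(n/\varepsilon^2)$ sample bound implied by covariance estimation.

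*Low-Rank Approximation from Samples.* For a fixed quadratic loss, $O(k/\varepsilon)$ Gaussian observations span a subspace whose error is within $1+\varepsilon$ of the best rank-$k$ error [8]. The PPCA loss is quadratic only in a metric that depends on the unknown covariance. We combine the head–tail decomposition of [8] and the covariance inequality of [9] with a regularized optimal design, in the manner of Kiefer and Wolfowitz [10] and the Kadec–Snobar projection [11]. The duality in Proposition 1 is a standard consequence of the variational formulas for fidelity [12]. A close relative appears in [13].

*Statistical Lower Bounds.* The nearest analogue of our threshold is the optimal factor 3 in proper density estimation [14]. Our obstruction is the difficulty of estimating $\operatorname{tr}\Sigma^{1/2}$, which is related to sketching the nuclear norm [15] and to spectrum estimation [16]. We use moment matching, as in [15, 17], and the second-moment formula for spiked Gaussian models, as in [18].

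## 2 Learning a Representation for Stochastic Optimization

As in [1], the second-stage cost is
$$h(z)=\min\{b^Ty: Ay\ge z\}=\max_{w\in P}w^Tz,\qquad P=\{w\in\mathbb R^n_+:A^Tw=b\}.$$
We assume that $h$ is finite everywhere, so $P$ is a nonempty polytope. For a centered residual with covariance $\Sigma_e$, the bound of [1, 2] on its expected cost is
$$\bar h(\Sigma_e)=\max\left\{\operatorname{tr}Y:\ A^Tp=b,\ \operatorname{diag}(A^TXA)=b^2,\ p,X\ge0,\ \begin{pmatrix}1&0&p^T\\0&\Sigma_e&Y^T\\p&Y&X\end{pmatrix}\succeq0\right\}.\tag{1}$$

Let the uncertain vector $z$ have mean $\mu$ and covariance $\Sigma$. A representation with $k$ factors replaces $z-\mu$ by $F(z-\mu)$, where $\operatorname{rank}F\le k$. Its loss and the optimal loss are
$$\ell(F)=\bar h\big((I-F)\Sigma(I-F)^T\big),\qquad \mathrm{OPT}_k=\min_{\operatorname{rank}F\le k}\ell(F).$$
By [1, Propositions 2 and 3], $\ell(F)$ bounds the error in the expected recourse cost at every first-stage decision.

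A *learner* knows $(A,b,k)$, receives independent copies of $z$, and returns a matrix of rank at most $k$. It may be randomized. We call $z$ *$K$-sub-Gaussian* if
$$\mathbb E\exp\big(v^T(z-\mu)\big)\le\exp(K^2v^T\Sigma v/2)\quad\text{for all }v.$$
Gaussian vectors have $K=1$. Replacing pairs of observations by $(z-z')/\sqrt2$ preserves $\Sigma$ and $K$, so we assume that the observations are centered.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The pseudoinverse of $T$ is $T^+$, and $(T_0\ \ R)$ denotes horizontal concatenation.

### 2.1 The Structure of the Bound

Let $\mathcal C$ consist of the matrices $C$ with $0\preceq C\preceq X-pp^T$ for some $(p,X)$ feasible in (1). This set is convex and closed. It is also bounded. Indeed, feasibility gives $(X-pp^T)A=0$, so for a vector $y$ with $Ay\ge\mathbf1$ we have $\mathbf1^TX\mathbf1\le(Ay)^TX(Ay)=(b^Ty)^2$.

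For matrices with $n$ rows, define the seminorms
$$\|T\|_{(1)}=\max_{C\in\mathcal C}\|C^{1/2}T\|_*,\qquad \|T\|_{(2)}=\max_{C\in\mathcal C}\|C^{1/2}T\|_F.$$
Let $\mathcal M=\{M\succ0:\langle M^{-1},C\rangle\le1\text{ for all }C\in\mathcal C\}$. For any matrix $H$ and any $M\in\mathcal M$, Hölder's inequality gives
$$\|TH\|_{(i)}\le\|T\|_{(i)}\|H\|,\qquad \|TH\|_{(1)}\le\|T\|_{(2)}\|H\|_F,\qquad \|T\|_{(2)}\le\|M^{1/2}T\|.\tag{2}$$

**Proposition 1.** *For every $T$,*
$$\bar h(TT^T)=\|T\|_{(1)}=\inf_{M\in\mathcal M}\|M^{1/2}T\|_F.$$

*Proof.* Put $C=X-pp^T$. By a Schur complement, the feasible matrices $Y$ in (1) are $C^{1/2}HT^T$ with $\|H\|\le1$. Maximizing the trace gives the first equality.

For $M\in\mathcal M$ and $C\in\mathcal C$, we have $\|C^{1/2}T\|_*\le\|C^{1/2}M^{-1/2}\|_F\|M^{1/2}T\|_F\le\|M^{1/2}T\|_F$. For the converse, we use the identity [12, Section 3.2]
$$2\|C^{1/2}T\|_*=\inf_{H\succ0}\big\{\langle H,C\rangle+\langle H^{-1},TT^T\rangle\big\}.$$
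Let $\gamma(H)=\max_{C\in\mathcal C}\langle H,C\rangle$, which is positive except in the trivial case $\mathcal C=\{0\}$. The minimax theorem gives
$$2\|T\|_{(1)}=\inf_{H\succ0}\big\{\gamma(H)+\langle H^{-1},TT^T\rangle\big\}\ge2\inf_{H\succ0}\langle\gamma(H)H^{-1},TT^T\rangle^{1/2},$$
and $\gamma(H)H^{-1}\in\mathcal M$. ∎

Define $\operatorname{opt}_k(T)=\inf\{\|T-L\|_{(1)}:\operatorname{rank}L\le k\}$. Proposition 1 and the Eckart–Young theorem give
$$\operatorname{opt}_k(T)^2=\inf_{M\in\mathcal M}\sum_{i>k}\sigma_i(M^{1/2}T)^2=\min_\Pi\|T(I-\Pi)\|_{(1)}^2,\tag{3}$$
where $\Pi$ ranges over orthogonal projections of rank at most $k$ within the row space of $T$. If $\Sigma=TT^T$, then $\ell(F)=\|(I-F)T\|_{(1)}$, and taking $F=T\Pi T^+$ shows that $\mathrm{OPT}_k=\operatorname{opt}_k(T)$.

The formulation in [1] minimizes $\bar h(\Sigma_e)+\theta\langle\Sigma_1,\Sigma_e\rangle$ over positive semidefinite decompositions $\Sigma=\Sigma_1+\Sigma_e$ with $\operatorname{rank}\Sigma_1\le k$. Its value at $\theta=0$ is $\mathrm{OPT}_k$. One inequality follows by taking $\Sigma_1=T\Pi T^T$, and the other by taking $T=(\Sigma_1^{1/2}\ \ \Sigma_e^{1/2})$. Our benchmark is therefore at least as demanding as that problem for any $\theta\ge0$.

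**Proposition 2.** *If $T=(T_0\ \ R)$, then*
$$\|T_0\|_{(1)}^2+\|R\|_{(1)}^2\le\|T\|_{(1)}^2\le\big(\|T_0\|_{(1)}+\|R\|_{(1)}\big)^2.$$
*Consequently, $\operatorname{opt}_k(T_0)^2+\operatorname{opt}_k(R)^2\le\operatorname{opt}_k(T)^2$.*

*Proof.* The left inequality follows from Proposition 1, since $\|M^{1/2}T\|_F^2$ is additive over columns. The right one is the triangle inequality. For the last claim, apply the left inequality to $T-L$, noting that both blocks of $L$ have rank at most $k$. ∎

Proposition 2 explains the constant. Two uncorrelated residuals with costs $e$ and $r$ have a joint cost between $\sqrt{e^2+r^2}$ and $e+r$. A small sample locates the strong directions of variation. It cannot measure the cost of the many weak directions, nor how that cost combines with the rest. The two extremes differ by a factor of at most $\sqrt2$.

### 2.2 Screened Prescriptive PCA

The strong directions are found by ordinary PCA in a metric chosen from $\mathcal C$.

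**Proposition 3.** *Let $Z\in\mathbb R^{n\times N}$ and $m\ge k$. There are $C\in\mathcal C$, a matrix $U$ with at most $2m$ orthonormal columns, and a matrix $W$, such that $\Phi=U^TC^{1/2}$ satisfies*
$$\|W\|_{(2)}\le2\sqrt m,\qquad \|Z-W\Phi Z\|_{(2)}\le\frac{2\operatorname{opt}_k(Z)}{\sqrt m}.$$

*Proof.* Fix $t>0$ with $t\ge\operatorname{opt}_k(Z)/m$. Let $C$ solve the convex program
$$\max_{C\in\mathcal C}\ \log\det(t^2I+Z^TCZ),$$
and put $\Omega=t^2I+Z^TCZ$. The singular values $s_i$ of $C^{1/2}Z$ satisfy $\sum_{i>k}s_i\le\operatorname{opt}_k(Z)\le mt$, so at most $k+m\le 2m$ of them exceed $t$. Let $UDV^T$ be the corresponding part of the singular value decomposition, and set $W=ZVD^{-1}$. Then $W\Phi Z=ZVV^T$.

For every $C'\in\mathcal C$, first-order optimality gives
$$\langle Z^TC'Z,\Omega^{-1}\rangle\le\langle Z^TCZ,\Omega^{-1}\rangle=\sum_i\frac{s_i^2}{t^2+s_i^2}\le k+\sum_{i>k}\frac{s_i}{2t}\le2m.$$
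That is, $\|Z\Omega^{-1/2}\|_{(2)}\le\sqrt{2m}$. We also have $\|\Omega^{1/2}VD^{-1}\|\le\sqrt2$ and $\|\Omega^{1/2}(I-VV^T)\|\le\sqrt2\,t$. Hence (2) gives
$$\|W\|_{(2)}\le2\sqrt m,\qquad\|Z(I-VV^T)\|_{(2)}\le2t\sqrt m.$$

If $\operatorname{opt}_k(Z)>0$, take $t=\operatorname{opt}_k(Z)/m$. Otherwise let $\mathcal N=\{v:\|Zv\|_{(2)}=0\}$, and take $t$ so small that $\|Zv\|_{(2)}>2t\sqrt m$ for all unit $v\in\mathcal N^\perp$. The range of $V$ lies in $\mathcal N^\perp$, and the last display forces it to equal $\mathcal N^\perp$. The residual then has seminorm zero. ∎

---

**Algorithm 1: Screened PPCA**

**Input:** $A$, $b$, integers $m\ge k$, and two independent samples of size $N$. Scale them by $N^{-1/2}$ and store them as the columns of $Z$ and $Z'$.

1. Compute the feature map $\Phi$ from $Z$ as in Proposition 3.
2. Regress the second sample on its features: $S=Z'(\Phi Z')^+\Phi$.
3. Solve PPCA for the fitted values: find $F_1$ of rank at most $k$ minimizing $\|(I-F_1)SZ'\|_{(1)}$.

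**Output:** $F=F_1S$.

---

**Theorem 1.** *There is a constant $c_K$, depending only on $K$, with the following property. Let $z$ be $K$-sub-Gaussian, let $k\ge1$ and $\varepsilon,\delta\in(0,1)$, and take*
$$m=\lceil c_Kk/\varepsilon^2\rceil,\qquad N\ge c_K\big(m+\log(5/\delta)\big)/\varepsilon^2.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\ell(F)\le(\sqrt2+\varepsilon)\,\mathrm{OPT}_k\qquad\text{and}\qquad\ell(S)\le(1+\varepsilon)\,\mathrm{OPT}_k.$$
*Here $\operatorname{rank}F\le k$ and $\operatorname{rank}S\le2m$.*

The proof is in Appendix A.1. The guarantee is purely multiplicative and assumes no eigenvalue gap or decay. It concerns data rather than running time, since Steps 1 and 3 each use the global optimum of a PPCA problem. The output need not be an orthogonal projection.

### 2.3 The Limitation of Small Samples

Consider $k+1$ dedicated capacities $y_1,\dots,y_{k+1}$ and one shared variable $y_0$:
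$$h(x,\zeta)=\min\Big\{\sum_{i=0}^{k+1}y_i:\ \ y_i\ge\pm x_i\ \ (1\le i\le k+1),\quad y_0+y_j\ge\zeta_{jl}\ \ (1\le j\le3,\ 1\le l\le d)\Big\}.\tag{4}$$
The right-hand side is $z=(x,-x,\zeta)$. Solving the program gives
$$h(x,\zeta)=\max_{j\le3}\Big\{\max_l\zeta_{jl}+\sum_{i\ne j}|x_i|\Big\}.$$

A representation with $k$ factors must discard some direction of $x$. Suppose that block $\zeta_j$ has a high worst-case cost and the other two blocks have a low one. Then $x_j$ is a good coordinate to discard, because it never appears in the same term as $\zeta_j$. We show that a small sample cannot reveal $j$.

**Theorem 2.** *For every $\rho<\sqrt2$ there is $c>0$ such that the following holds for all large $n$ and all $2\le k\le cn/\log n$. Take $d=\lfloor n/4\rfloor$, so that (4) has at most $n$ constraints. For every learner using at most $cn/\log n$ observations, there is a centered Gaussian distribution under which*
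$$\Pr\big[\ell(F)>\rho\,\mathrm{OPT}_k\big]\ge1/4.$$

The proof is in Appendix A.2. The competing solution there is an orthogonal projection with $\langle\Sigma_1,\Sigma_e\rangle=0$, so the lower bound applies for every value of the penalty $\theta$.

Let $N^*(\rho,k,n)$ be the least sample size that achieves the factor $\rho$ with probability $0.9$, for all Gaussian distributions and all recourse problems with at most $n$ constraints.

**Corollary 1.** *Let $2\le k\le n-2$. With constants depending only on $\rho$,*
$$N^*=\Theta(k)\ \text{ if }\rho>\sqrt2,\qquad\qquad \Omega(n/\log n)\le N^*\le O(n)\ \text{ if }1<\rho<\sqrt2.$$

*Proof.* We first show that $N^*\ge k$. Take $h(z)=\max_lz_l$ on $\mathbb R^{k+2}$, and let $\Sigma$ be the projection onto a uniformly random hyperplane $\mathcal H$ of $\mathbf1^\perp$. Then $\mathrm{OPT}_k=0$. Zero loss forces the range of $F$, projected onto $\mathbf1^\perp$, to equal $\mathcal H$. Given fewer than $k$ observations, the conditional law of $\mathcal H$ has no atoms, so this event has probability zero.

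Together with Theorem 2, this proves both lower bounds. Theorem 1 gives the first upper bound. For the second, $O(n/\varepsilon^2)$ observations give $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$ by Lemma 1(a) below. By Proposition 1, substituting $\hat\Sigma$ then changes every loss by a factor of at most $1\pm\varepsilon$. ∎

### 2.4 The Exact Worst-Case Error

The loss $\ell(F)$ is a surrogate for
$$\operatorname{err}(F)=\sup_{\mu}\ \sup_{z\sim(0,\Sigma)}\big|\mathbb Eh(\mu+z)-\mathbb Eh(\mu+Fz)\big|,$$
where the inner supremum is over all distributions with the stated mean and covariance.

Let $\mathcal C^*\subseteq\mathcal C$ consist of the positive semidefinite matrices dominated by the covariance of a random point of $P$. This set is compact and convex. A star marks quantities defined with $\mathcal C^*$ in place of $\mathcal C$.

**Proposition 4.** *Theorems 1 and 2 hold with $\operatorname{err}$ in place of $\ell$, and with its minimum at rank $k$ in place of $\mathrm{OPT}_k$, when Algorithm 1 uses $\mathcal C^*$.*

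*Proof.* The supremum of $\mathbb Eh(z)$ over $z\sim(0,TT^T)$ is the supremum of $\mathbb E[w^Tz]$ over joint laws with $w\in P$. Given $w$, every admissible cross-covariance is realized by an affine function of $w$ plus independent noise. As in Proposition 1, the supremum is therefore $\|T\|^*_{(1)}$.

Let $\Sigma=TT^T$, and let $Q$ be the orthogonal projection onto $\ker(FT)$. We claim that
$$\|TQ\|^*_{(1)}\le\operatorname{err}(F)\le\|(I-F)T\|^*_{(1)}.\tag{5}$$
The right inequality follows from the subadditivity of $h$. For the left, take $\mu=0$ and $z=z_e+T(I-Q)\xi$. Here $z_e\sim(0,TQT^T)$ is arbitrary, and $\xi\sim(0,I)$ is independent of it with $\mathbb E\|\xi\|\to0$. Since $Fz_e=0$ and $h$ is Lipschitz, the error tends to $\mathbb Eh(z_e)$.

By (3) and (5), the minimum of $\operatorname{err}$ at rank $k$ is $\operatorname{opt}^*_k(T)$. The proof of Theorem 1 uses only that $\mathcal C$ is a compact convex set of positive semidefinite matrices, so it applies to $\mathcal C^*$. The proof of Theorem 2 bounds $\|TQ\|_{(1)}^*$ from below and $\operatorname{opt}_k(T)\ge\operatorname{opt}_k^*(T)$ from above. ∎

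## 3 Conclusion

Over all recourse problems, $\sqrt2$ separates the approximation factors that PPCA can reach with a sample proportional to the rank from those that require a sample nearly as large as the dimension. When data are scarce, keeping a constant multiple of $k$ components overcomes this barrier.

Several questions remain. First, we have not determined the best dependence on $\varepsilon$, closed the logarithmic gap in Corollary 1, or treated $\rho=\sqrt2$ itself. Theorem 2 also excludes $k=1$. Second, the lower bound uses a particular recourse problem, and structured classes such as transshipment may have a smaller threshold.

## A Proofs

### A.1 Proof of Theorem 1

In this subsection, $\lesssim$ and $O(\cdot)$ hide constants depending only on $K$. Write $\Sigma=TT^T$ with $T$ of full column rank. Then $z=T\xi$, where $\xi$ is $K$-sub-Gaussian with identity covariance. We may replace $(T,\xi)$ by $(TO,O^T\xi)$ for an orthogonal $O$; we call this *rotating*. A scaled sample has the form $TG$, with $G=N^{-1/2}(\xi_1\ \cdots\ \xi_N)$.

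We use the following form of [9, Theorem 9]. For fixed $\Psi\ne0$ and $s\ge1$, with probability at least $1-e^{-s}$,
$$\|\Psi(GG^T-I)\Psi^T\|\lesssim\|\Psi\|^2(\sqrt x+x),\qquad x=\frac{\|\Psi\|_F^2/\|\Psi\|^2+s}{N}.\tag{6}$$

**Lemma 1.** *Let $1\le u\le N$. Fix $\Psi$ and a matrix $Q$ with $q\le N$ orthonormal rows. Each of the following holds with probability at least $1-e^{-u}$:*

- (a) $\|QGG^TQ^T-I\|\lesssim\sqrt{(q+u)/N}$;
- (b) $\|\Psi G\|\lesssim\|\Psi\|+\|\Psi\|_F/\sqrt N$;
- (c) $\|\Psi G\|_F\lesssim\|\Psi\|_F$;
- (d) *if $\Psi Q^T=0$, then* $\|\Psi GG^TQ^T\|_F\lesssim\|\Psi\|_F\sqrt{(q+u)/N}$.

*Proof.* Parts (a) and (b) follow directly from (6). Integrating (6) shows that the bound in (a) also holds for the $L_{2u}$ norm of its left side.

Let $\sigma_i$ and $v_i$ be the nonzero singular values and the right singular vectors of $\Psi$. Then
$$\|\Psi G\|_F^2=\sum_i\sigma_i^2\|G^Tv_i\|^2,\qquad\|\Psi GG^TQ^T\|_F^2=\sum_i\sigma_i^2\|QGG^Tv_i\|^2.$$
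Apply the moment form of (a) to the row $v_i^T$, and to $Q$ with that row appended. This bounds the $L_u$ norms of $\|G^Tv_i\|^2$ and $\|QGG^Tv_i\|^2$ by $O(1)$ and $O((q+u)/N)$, respectively. Minkowski's and Markov's inequalities give (c) and (d). ∎

Put $u=\log(5/\delta)$ and
$$\eta=\sqrt{k/m}+\sqrt{(m+u)/N}.$$
A large $c_K$ makes $\eta/\varepsilon$ as small as needed. Fix any $E>\mathrm{OPT}_k$. We apply Lemma 1 five times, so the total failure probability is at most $\delta$.

*Step 1: expressing $T$ through the first sample.* By (3), some $M\in\mathcal M$ has $\sum_{i>k}\sigma_i(M^{1/2}T)^2\le E^2$. Rotate so that the columns of $M^{1/2}T$ are orthogonal, with nonincreasing lengths. Let $L$ agree with $T$ in its first $k$ columns and vanish elsewhere. Since $Z=TG$, Lemma 1(c) gives
$$\operatorname{opt}_k(Z)\le\|M^{1/2}(T-L)G\|_F\lesssim E.\tag{7}$$

Let $q=\lfloor c_0N\rfloor$, where $c_0>0$ is small and depends only on $K$. For small $\eta$ we have $q\ge2k$ and $u\le c_0N$. Split $T=(T_1\ \ T_2)$ after column $q$, with $T_2$ empty if there are at most $q$ columns. Split $Z=T_1G_1+T_2G_2$ accordingly. Then
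$$\|M^{1/2}T_2\|_F\le E,\qquad\|M^{1/2}T_2\|\le E/\sqrt{q-k}\lesssim E/\sqrt N.$$
Lemma 1(a) and (b) give $G_1G_1^T\succeq I/4$ and $\|M^{1/2}T_2G_2\|\lesssim E/\sqrt N$. Set $H=(G_1^+\ \ 0)$ and $\Delta=(-T_2G_2G_1^+\ \ \ T_2)$. By (2),
$$T=ZH+\Delta,\qquad\|H\|\le2,\qquad\|\Delta\|_{(2)}\lesssim E/\sqrt N.\tag{8}$$

*Step 2: the features miss no costly set of $k$ directions.* Let $Q$ have at most $k$ orthonormal columns and satisfy $\Phi TQ=0$. By (8),
$$TQ=(I-W\Phi)TQ=(Z-W\Phi Z)HQ+\Delta Q-W\Phi\Delta Q.$$
Since $\Phi=U^TC^{1/2}$ with $C\in\mathcal C$, we have $\|\Phi\Delta Q\|_F\le\|\Delta\|_{(2)}$. This holds even though $C$ depends on the sample. Using (2), Proposition 3, (7) and (8), we obtain for all such $Q$ simultaneously
$$\|TQ\|_{(1)}\le\frac{2\operatorname{opt}_k(Z)}{\sqrt m}\cdot2\sqrt k+\big(\sqrt k+2\sqrt m\big)\|\Delta\|_{(2)}\lesssim\eta E.\tag{9}$$

Now condition on the first sample. Rotate again so that $T=(T_0\ \ R)$, where $\Phi R=0$ and $\Gamma=\Phi T_0$ has full column rank. The matrix $T_0$ has at most $2m$ columns. Choose an optimal $\Pi$ for $R$ in (3), and apply (9) to $R\Pi$. This gives
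$$\|R\|_{(1)}\le\operatorname{opt}_k(R)+O(\eta E).\tag{10}$$
Proposition 2 gives
$$\operatorname{opt}_k(T_0)^2+\operatorname{opt}_k(R)^2\le E^2.\tag{11}$$

*Step 3: the regression.* Write $Z'=T_0G_0+RG_R$. By Lemma 1(a), $\|G_0G_0^T-I\|\lesssim\eta$, so $G_0$ has full row rank. Hence $(\Phi Z')^+=(\Gamma G_0)^+=G_0^+\Gamma^+$. It follows that
$$ST=(\hat T_0\ \ 0),\qquad SZ'=\hat T_0G_0,\qquad\text{where }\ \hat T_0=T_0+RG_RG_0^T(G_0G_0^T)^{-1}.$$

By (10), (11) and Proposition 1, some $M'\in\mathcal M$ has $\|M'^{1/2}R\|_F\lesssim E$. This matrix depends only on the first sample. Lemma 1(d), with $\Psi=(0\ \ M'^{1/2}R)$, therefore gives
$$\|\hat T_0-T_0\|_{(1)}\le\|M'^{1/2}(\hat T_0-T_0)\|_F\lesssim\eta E.\tag{12}$$
By (10)–(12),
$$\ell(S)\le\|T_0-\hat T_0\|_{(1)}+\|R\|_{(1)}\le E+O(\eta E).$$

*Step 4: reducing the rank.* The optimality of $F_1$, together with (2) and (12), gives
$$\|(I-F_1)\hat T_0\|_{(1)}\le\|G_0^+\|\operatorname{opt}_k(\hat T_0G_0)\le\|G_0^+\|\,\|G_0\|\operatorname{opt}_k(\hat T_0)\le\operatorname{opt}_k(T_0)+O(\eta E).$$
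Since $(I-F)T=(T_0-F_1\hat T_0\ \ \ R)$, we conclude from (10)–(12) that
$$\ell(F)\le\operatorname{opt}_k(T_0)+\operatorname{opt}_k(R)+O(\eta E)\le\sqrt2\,E+O(\eta E).$$

Both claims thus hold with probability at least $1-\delta$ with $E$ in place of $\mathrm{OPT}_k$. The algorithm does not depend on $E$, so letting $E\downarrow\mathrm{OPT}_k$ completes the proof. ∎

### A.2 Proof of Theorem 2

We first construct two eigenvalue distributions that share many moments but have very different mean square roots.

**Lemma 2.** *Let $q\ge1$ and $0<\tau\le1/4$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $q$ moments, such that $a_i=\int\sqrt\lambda\,d\nu_i$ satisfy $a_1\ge\tau/(2q)$ and $a_0\le10\tau a_1$.*

*Proof.* Let
$$\omega(x)=x(x-\tau^2)(1-4x)\prod_{j=1}^q(1-x/j^2).$$
Give each root $x$ the signed weight $\tau^2/\omega'(x)$. By Lagrange interpolation, the resulting measure annihilates polynomials of degree at most $q+1$.

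The weight at $0$ is $-1$, and the weight at $\tau^2$ is at least $1$. Wallis's product gives $|\omega'(1/4)|\ge\frac3{16}\cdot\frac2\pi$. For $1\le j\le q$,
$$|\omega'(j^2)|=(j^2-\tau^2)(4j^2-1)\frac{(q-j)!\,(q+j)!}{2\,(q!)^2}\ge j^4.$$
Hence, summing over the roots $x\ge1/4$,
$$\sum\max(1,\sqrt x)\frac{\tau^2}{|\omega'(x)|}\le\tau^2\Big(\frac{8\pi}3+\sum_{j\ge1}j^{-3}\Big)\le10\tau^2.$$

The positive and negative parts therefore have a common mass in $[1,2]$. The integral of $\sqrt x$ is at least $\tau$ for the positive part and at most $10\tau^2$ for the negative part. Normalize them and rescale $x$ by $q^{-2}$ to obtain $\nu_1$ and $\nu_0$. ∎

**Lemma 3.** *Let $2\le q\le N$ and $d>4N$. Suppose $\nu_0,\nu_1$ on $[0,1]$ have the same first $q$ moments. Let $\Lambda$ be a $d\times d$ diagonal matrix with $4N$ entries equal to one and the others drawn independently from $\nu_i$. Independently, let $O$ be a Haar orthogonal matrix and $G$ a standard Gaussian $d\times N$ matrix. The laws of $O\Lambda^{1/2}O^TG$ for $i=0,1$ are within total variation distance $d\,2^{-q/2}$.*

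*Proof.* Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^N$. We first show that the laws of
$$\sum_{l<4N}g_lg_l^T+\lambda\,g_{4N}g_{4N}^T,\qquad\lambda\sim\nu_0\ \text{ or }\ \lambda\sim\nu_1,\tag{13}$$
are within distance $2^{-q/2}$.

Fix $s\in(0,1)$ and put $\vartheta=s(1-\lambda)$. Draw $v$ uniformly from the unit sphere of $\mathbb R^{4N}$, and let $\Xi$ have $N$ independent Gaussian columns with covariance $I-\vartheta vv^T$. Take densities with respect to the standard Gaussian law. A Gaussian integral shows that the densities for $(\vartheta,v)$ and $(\vartheta',v')$ have inner product
$$\big(1-\vartheta\vartheta'\langle v,v'\rangle^2\big)^{-N/2}.$$
With $(a)_j$ denoting the rising factorial, $\mathbb E\langle v,v'\rangle^{2j}=(1/2)_j/(2N)_j$. The two mixture densities $\phi_0,\phi_1$ therefore satisfy
$$\|\phi_0-\phi_1\|_{L_2}^2=\sum_j\frac{(N/2)_j(1/2)_j}{(2N)_j\,j!}\big(\mathbb E_0\vartheta^j-\mathbb E_1\vartheta^j\big)^2\le\sum_{j>q}\beta_j,\qquad\beta_j=\frac{(N/2)_j}{(2N)_j}.$$

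For $j\le N$ we have $\beta_{j+1}/\beta_j=(N+2j)/(4N+2j)\le1/2$, so $\beta_q\le2^{-q}$. For every $j$,
$$(3N-2)\beta_j=(4N+2j-2)\beta_j-(4N+2j)\beta_{j+1}.$$
Telescoping gives $\sum_{j\ge q}\beta_j\le3\cdot2^{-q}$. The two laws of $\Xi$ are thus within distance $\frac12\|\phi_0-\phi_1\|_{L_2}\le2^{-q/2}$.

The matrix $\Xi^T\Xi$ has the law of (13) with $1-\vartheta$ in place of $\lambda$. Letting $s\uparrow1$ proves the claim, because total variation distance is lower semicontinuous under weak convergence.

Finally, the Gram matrix of $O\Lambda^{1/2}O^TG$ has the law of $\sum_l\Lambda_{ll}g_lg_l^T$. Change the random entries of $\Lambda$ from $\nu_0$ to $\nu_1$ one at a time. Each change compares (13) plus a common independent matrix, so it costs at most $2^{-q/2}$. By rotational invariance, the conditional law of the sample given its Gram matrix does not depend on $i$. ∎

*The random covariance.* Fix a small $\tau>0$, let $q=\lceil4\log_2d\rceil$, and take $\nu_0,\nu_1$ from Lemma 2. A learner can ignore observations, so assume $N=\lfloor cn/\log n\rfloor$. For small $c$ and large $n$,
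$$q\le N,\qquad k+1\le4N\le\tau^2d/(2q)\le\tau da_1.$$
With $\Lambda$ and $O$ as in Lemma 3, define
$$B=\frac{O\Lambda^{1/2}O^T}{a_1\sqrt d},\qquad r(B)=\sqrt d\,\max_lB_{ll}.$$
Call $B$ *heavy* when it is drawn using $\nu_1$, and *light* when it is drawn using $\nu_0$.

The variable $d^{-1}\operatorname{tr}\Lambda^{1/2}$ has mean in $[a_i,a_i+\tau a_1]$ and variance at most $1/d$. Each diagonal entry of $O\Lambda^{1/2}O^T$ is a 2-Lipschitz function of a uniform unit vector, with conditional mean $d^{-1}\operatorname{tr}\Lambda^{1/2}$. By concentration on the sphere, with probability $1-o(1)$ all these entries are within $O(\sqrt{\log d/d})=o(a_1)$ of that mean. Also, $(k+1)\|B\|/\sqrt d\le\tau$. Hence, with probability $1-o(1)$,
$$\text{light: }\ r(B)\le12\tau;\qquad\text{heavy: }\ r(B)\le1+2\tau\ \text{ and }\ \frac{\operatorname{tr}B-(k+1)\|B\|}{\sqrt d}\ge1-2\tau.\tag{14}$$

Under hypothesis $j\in\{1,2,3\}$, draw $B_j$ heavy and the other two matrices light, independently. Under hypothesis $0$, all three are light. Given these matrices, $x,\zeta_1,\zeta_2,\zeta_3$ are independent centered Gaussian vectors with covariances $I_{k+1},B_1^2,B_2^2,B_3^2$. By Lemma 3, the law of the data under each hypothesis $j$ is within distance $1/d$ of its law under hypothesis $0$.

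Write $\Sigma=TT^T$ with $T=(T_x\ \ T_1\ \ T_2\ \ T_3)$. Here $T_xv=(v,-v,0)$, and $T_i$ equals $B_i$ on the rows of $\zeta_i$ and vanishes elsewhere. In the next two paragraphs, assume hypothesis $j$ and (14).

*An upper bound on the optimum.* For $i\le3$, let $\mathcal I$ index the constraints of (4) that contain $y_i$. The corresponding column of $A$ is the indicator of $\mathcal I$, and its cost is one. Any feasible $(p,X)$ in (1) therefore has $\sum_{l\in\mathcal I}p_l=1$ and $X\mathbf1_{\mathcal I}=p$. Since $X\ge0$, the matrix $\operatorname{diag}(p_{\mathcal I})-X_{\mathcal I\mathcal I}$ is a graph Laplacian. It follows that $C_{\mathcal I\mathcal I}\preceq\operatorname{diag}(p_{\mathcal I})$ whenever $C\preceq X-pp^T$.

Let $\pi_i$ be the mass of $p$ on the rows of $\zeta_i$, and let $C_i$ be the corresponding block of $C$. Then
$$\|C^{1/2}T_xe_i\|\le\sqrt{1-\pi_i},\qquad\|C^{1/2}T_i\|_*\le\sqrt{\langle C_i,B_i\rangle\operatorname{tr}B_i}\le\sqrt{\pi_i}\;r(B_i).$$
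Project orthogonally onto the $k$ vectors $T_xe_i$ with $i\ne j$. These are eigenvectors of $\Sigma$. The residual consists of $T_xe_j,T_1,T_2,T_3$, so the triangle and Cauchy–Schwarz inequalities give
$$\mathrm{OPT}_k\le\sqrt{1+(1+2\tau)^2}+24\tau.\tag{15}$$

*A lower bound on the learner's loss.* Since $\operatorname{rank}F\le k$, some unit vector $v\in\mathbb R^{k+1}$ has $FT_xv=0$. Choose $v$ by a fixed measurable rule, and let $i_1,i_2$ index its two largest entries in absolute value. These indices depend only on $F$. Suppose $j\notin\{i_1,i_2\}$. Then
$$\Big(\sum_{i\ne j}|v_i|\Big)^2\ge1-v_j^2+2|v_{i_1}v_{i_2}|\ge1.$$

Let $Q$ and $Q_j$ be the orthogonal projections onto $\ker(FT)$ and $\ker(FT_j)$. By (2),
$$\ell(F)\ge\|TQ\|^*_{(1)}\ge\|(T_xv\ \ \ T_jQ_j)\|^*_{(1)}.$$
Define a random point $w\in P$ as follows. Put weight one on a uniformly random constraint of block $\zeta_j$. Independently, draw a uniform sign $\varsigma$. For each $i\ne j$, put weight one on the constraint $y_i\ge\varsigma\operatorname{sign}(v_i)x_i$, where $\operatorname{sign}0=1$. All other weights are zero.

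Let $J=I-\mathbf1\mathbf1^T/d$. The covariance of $(T_xv\ \ \ T_jQ_j)^Tw$ is block diagonal, with blocks $(\sum_{i\ne j}|v_i|)^2$ and $d^{-1}Q_jB_jJB_jQ_j$. The coranks of $Q_j$ and $J$ sum to at most $k+1$. Therefore, by (14),
$$\ell(F)\ge\|TQ\|^*_{(1)}\ge1+\frac{\|JB_jQ_j\|_*}{\sqrt d}\ge1+\frac{\operatorname{tr}B_j-(k+1)\|B_j\|}{\sqrt d}\ge2-2\tau.\tag{16}$$

*Completing the proof.* Choose $\tau$ so small that the ratio of (16) to (15) exceeds $\rho$. Under hypothesis $0$, some fixed $j\in\{1,2,3\}$ lies outside $\{i_1,i_2\}$ with probability at least $1/3$. Under hypothesis $j$, the same event has probability at least $1/3-1/d$. Together with (14), this gives $\ell(F)>\rho\,\mathrm{OPT}_k$ with probability at least $1/3-o(1)\ge1/4$. This probability is an average over $B_1,B_2,B_3$, so it is at least $1/4$ for some fixed covariance matrix. ∎
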